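# THE PRICE OF PROPER EXPLORATION UNDER ENDOGENOUS SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lender or a college learns outcomes only for the applicants it accepts. It can explore by lottery, drawing a permissible classifier at random for each applicant. It may instead be required to be *proper*, applying one permissible classifier to a whole cohort. We determine the worst-case cost of this requirement up to logarithmic factors. Consider $T$ batches of $n$ i.i.d. examples with binary labels, any hypothesis class, and any family of distributions on which some lottery learner has expected regret at most a known value $R\in[1,nT]$. We convert that learner into a proper one with regret
$$O\Big(R+n+\sqrt{nR\min\{n,\;T\log 2T\}}\Big),$$
with no assumption on VC dimension or noise. When $R$ exceeds a constant times $\log^2(2n)$, we construct problems of this kind on which every proper learner has regret $\Omega(R+n+\sqrt{nR\min\{n,T\}})$. Properness can therefore cost polynomially more than one batch. Our conversion for long horizons is efficient, while the one for short horizons is not. If the original learner sees every label, we show that the worst-case proper regret is $\Theta(n+R^{1/3}(nT)^{2/3})$.

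## 1 INTRODUCTION

An institution that observes outcomes only for the people it accepts must accept some of them for the sake of information. The usual device is a lottery. A lender sends a random share of its applications to a trial scorecard, and bandit algorithms such as Exp4 (Auer et al., 2002) draw a fresh rule for every arrival. But a lottery can give different decisions to two identical applicants on the same day, which a court or an admissions office may be unable to defend.

Anonymous (2027) formalize this concern in a batched form of apple tasting (Helmbold et al., 2000). There are $T$ rounds of $n$ individuals, and a proper learner applies one classifier from a prescribed class to each round. For VC dimension $d$, they obtain proper learners with regret $O(n)+\widetilde O(\sqrt{dnT})$ in the realizable case and $O(n)+\widetilde O(d^{1/3}(nT)^{2/3})$ in the agnostic case. Apart from logarithms and the $O(n)$ term, these are also their bounds for random exploration. This suggests that properness costs about one batch.

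That comparison concerns particular algorithms and their VC bounds. An institution may already have a learner that exploits a margin, a parametric model or other prior knowledge. Its regret may be far below the VC bound, and its class may have infinite VC dimension. Such an institution needs the answer to a different question:

*If some learner achieves regret $R$ using lotteries, what regret can be achieved with one classifier per round?*

Holding each drawn rule for a whole batch gives only $nR$. We show that the worst-case answer is $R+n+\sqrt{nR\min\{n,T\}}$, up to logarithmic factors. Throughout, data are i.i.d., labels are binary, and expected regret is measured against the best population loss in the class.

**Main contributions.**

1. **Properness can cost much more than one batch.** For $R\gtrsim\log^2(2n)$, the term $\sqrt{nR\min\{n,T\}}$ is necessary (Proposition 1). For example, when $T=n$, lotteries can achieve regret $O(n)$ on a problem where every proper learner has regret $\Omega(n^{3/2})$. The Bayes classifier of this problem is permissible, and the lottery learner updates only between rounds. The gap is thus caused by the single-classifier requirement itself.

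2. **A proper learner can replay any lottery learner exactly.** Using only the rules that the lottery learner requests, we generate a history for it with exactly the right distribution (Theorem 3). Given $R$, this achieves regret $10R+20n\sqrt R$. Without knowing $R$, it achieves 14 times the original regret plus $8n^2$, on every distribution.

3. **Short horizons allow a better conversion.** In the regime $T\ll n$ that motivates the model, we guess the labels that replay would have to collect, and repeatedly shrink the number of guesses. Given $R$, this achieves regret $O(n+\sqrt{nTR\log 2T})$, although it may take exponential time (Theorem 4).

4. **Information from outside the class.** If the original learner sees all labels, the worst-case proper regret is $\Theta(n+R^{1/3}(nT)^{2/3})$ (Theorem 2).

The upper bounds hold for every problem. The lower bounds concern the worst problem, so an algorithm tailored to a particular class can do better.

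**Related work.** The closest work is Anonymous (2027). We use their model and their idea of counting how many past classifiers would have accepted a given point. Such counterfactual counts also appear in Xu and Zeevi (2020). Kilbertus et al. (2020) argue for stochastic decision rules under selective labels. Jiang et al. (2021) and Bechavod and Roth (2023) study batched one-sided feedback with generalized linear models and fairness constraints, respectively. Raman et al. (2024) and Chase and Mehalel (2025) give mistake bounds for randomized and deterministic adversarial apple tasting. Batched bandits (Perchet et al., 2016) limit the number of updates but allow a batch to be split among arms. These works do not convert an arbitrary learner into a proper one.

Serving an algorithm from stored observations is a known technique. Joulani et al. (2013) keep one queue per action to handle delays, and note that this extends to finitely many contexts. Li et al. (2011) and Banerjee et al. (2022) replay logged data. Here, one queue per classifier would have overhead $n|\mathcal H|$, and feature vectors need never repeat. We instead share data between classifiers through a Poisson representation, in the spirit of soft local times (Popov and Teixeira, 2015).

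Running a learner on all labelings of an unlabeled sample is the reduction of Hopkins et al. (2022). Theorem 2 uses it directly, and Theorem 4 adds the iteration that reduces the number of unknown labels. Our lower bound combines secret sharing from random codes (Chen et al., 2007) with an addressing device resembling cheat sheets (Aaronson et al., 2016).

## 2 MODEL

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $\mathcal D_{\mathcal X}$, and let $\mathcal H$ be a class of classifiers, also called *rules*. False positives cost $c_{\rm fp}\in(0,1]$ and false negatives cost $c_{\rm fn}\in(0,1]$. Write $\ell_{\mathcal D}(h)$ for the expected loss, and set
$$\ell^\star=\inf_{h\in\mathcal H}\ell_{\mathcal D}(h),\qquad \Delta(h)=\ell_{\mathcal D}(h)-\ell^\star\in[0,1].$$
We assume that the map $(h,x)\mapsto h(x)$ and all learners are measurable. The letters $c,C$ denote positive universal constants.

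Each round $t=0,\dots,T$ brings $n$ independent examples. All features are observed, but a label is observed only if the example is accepted. Round 0 uses a given classifier $h_0$ and is not charged. With $N=nT$, the regret of a learner $\mathsf A$ is
$$\mathcal R_{\mathsf A}(\mathcal D)=\mathbb E[\text{total loss in rounds }1,\dots,T]-N\ell^\star .$$
This is initialization-adjusted regret with the population comparator, as in the appendix of Anonymous (2027). For VC classes, the hindsight comparator changes it by $\widetilde O(\sqrt{dN})$.

We compare three kinds of learner. All may use private randomness.

- A **proper learner** applies one rule $h_t\in\mathcal H$ to all of round $t$. Our lower bounds allow $h_t$ to depend on that round's features. Our algorithms do not use them.
- A **lottery learner** chooses a rule $g_i\in\mathcal H$ for each individual $i\le N$ before seeing that individual. It may update after every observation. Its regret equals $\mathbb E\sum_i\Delta(g_i)$.
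- A **full-feedback learner** is a lottery learner that also sees the labels of rejected individuals.

If $\mathcal H$ contains the rule that accepts everyone, then accepting a random subset of each batch is a lottery.

A *problem* consists of the costs, $\mathcal H$, $h_0$, and a known family $\mathcal P$ of distributions. Its *proper regret* is $\inf_{\mathsf B}\sup_{\mathcal D\in\mathcal P}\mathcal R_{\mathsf B}(\mathcal D)$, where $\mathsf B$ ranges over proper learners.

**Definition 1.** $\mathcal V(n,T,R)$ is the supremum of the proper regret over all problems for which some lottery learner has regret at most $R$ throughout $\mathcal P$. Define $\mathcal V^{\rm full}(n,T,R)$ in the same way with full-feedback learners.

**Theorem 1 (Price of proper exploration).** *For all $n,T\ge1$ and $1\le R\le nT$,*
$$c\,(R+n)\le\mathcal V(n,T,R)\le C\Big(R+n+\sqrt{nR\min\{n,\;T\log 2T\}}\Big).$$
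*If also $R\ge C\log^2(2n)$, then*
$$\mathcal V(n,T,R)\ge c\Big(R+n+\sqrt{nR\min\{n,T\}}\Big).$$

For $R\ge C\log^2(2n)$, the bounds match up to constants when $T\ge n$, and up to $O(\sqrt{\log 2T})$ otherwise. For smaller $R$, they match up to $O(\log 2n)$.

**Theorem 2 (Price relative to full feedback).** *For all $n,T\ge1$ and $1\le R\le nT$,*
$$\mathcal V^{\rm full}(n,T,R)=\Theta\big(n+R^{1/3}(nT)^{2/3}\big).$$

Anonymous (2027) ask for proper regret of the form $O(n)$ plus a term sublinear in each of $n$ and $T$. By Theorem 2, this is attainable for every problem whose worst-case full-feedback regret is $o(N)$.

## 3 LIMITS OF PROPER LEARNING

In this section $c_{\rm fp}=c_{\rm fn}=1$, and $h_0$ rejects everyone. The first two terms of Theorem 1 have a simple explanation.

**Example 1.** *For $1\le R\le N$, some problem has lottery regret at most $R$ and proper regret at least $\max\{n/2,R/8\}$.*

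*Proof.* Take the uniform marginal on $k=\lfloor R\rfloor$ points, all classifiers, and all noiseless labelings. Accepting every point not yet seen to be negative makes at most $k$ mistakes.

Now draw the labeling uniformly. A proper learner errs with probability $1/2$ on any individual whose point has not appeared in an earlier charged round. This includes all of round 1. It also includes the first occurrence of each point, and the expected number of these is $k(1-(1-1/k)^N)\ge k/2\ge R/4$. □

The third term arises because a lottery can try many expensive rules briefly, whereas a proper learner pays for a whole batch with each one.

**Proposition 1.** *Let $N_0=n\min\{n,T\}$, and let $m$ be an integer such that*
$$m\ge\max\{1000,\log_2(8n)\},\qquad m^2\le N_0,\qquad m\sqrt{N_0}\ge n.$$
*There is a problem on a finite domain, with every Bayes classifier in $\mathcal H$, for which:*

*(i) a lottery learner that updates only between rounds has regret at most $C_0m^2$, where $C_0$ is universal;*

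*(ii) the proper regret is at least $m\sqrt{N_0}/64$.*

The construction has $m^2$ noisy *prize* points whose best labels are slow to learn directly. These labels are also recorded in one of many *vaults*, and searching all vaults is too expensive. The *address* of the correct vault is shared among $10m$ small regions. A permissible rule can inspect at most one region, and doing so incurs constant excess loss.

A lottery needs $O(m)$ individuals per region, and hence $O(m^2)$ in total. A proper learner must spend $\Omega(m)$ whole rounds on the address, search the vaults, or learn the prize points directly. Each option costs $\Omega(m\sqrt{N_0})$. The proof is in Appendix A.1.

## 4 ALGORITHMS

We describe each algorithm as if unlimited rounds were available, and stop it after round $T$. Rules are chosen before their batches, so a round with rule $g$ costs $n\Delta(g)\ge0$. It therefore suffices to bound the expected cost of the unstopped run.

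### 4.1 A store shared by all rules

The *record* of an example $(x,y)$ under action $a\in\{0,1\}$ is $(x,a,ay)$. Let $\mu$ be the sum of the laws of the records for $a=0$ and $a=1$. A record produced by rule $g$ then has law $P_g=\mathbb 1\{a=g(x)\}\,\mu$.

The operation $\mathrm{Collect}(g,v)$ draws $\nu\sim\mathrm{Poisson}(v)$, deploys $g$ for $\lceil\nu/n\rceil$ fresh rounds, and returns the first $\nu$ records. Its output is a Poisson process with intensity $vP_g$. Its expected cost is at most $(v+n)\Delta(g)$.

A *store* has an integer parameter $b\ge1$ and a level $\lambda(x,a)$ for every feature vector and action, initially zero. Each stored record has a position in $\{1,\dots,\lambda(x,a)\}$. A *tick* with rule $g$ has two steps.

1. **Withdraw.** Remove and return the records with $a=g(x)$ in position 1. Move the other records with $a=g(x)$ down one position. For every $x$, replace $\lambda(x,g(x))$ by $[\lambda(x,g(x))-1]_+$.
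2. **Restock.** With probability $1/b$, do the following. Call $\mathrm{Collect}(g,2b)$ and give each record an independent uniform position in $\lambda(x,a)+\{1,\dots,2b\}$. Then add $2b$ to $\lambda(x,g(x))$ for every $x$.

Any level can be computed from the past rules and restocking coins. Our algorithms never base a choice on records still in the store or on the time a restock took.

Let $g_i$ be the rule at tick $i$, let $\lambda_i$ be the levels before it, and let $W_i$ be its withdrawal. The *empty region* and its mass are
$$E_i=\{x:\lambda_i(x,g_i(x))=0\},\qquad \delta_i=\mathcal D_{\mathcal X}(E_i).$$
Let $\mathcal F_i$ contain $g_1,\dots,g_i$, the earlier withdrawals and coins, and all randomness and data obtained so far outside the store, including hidden labels.

**Lemma 1 (Store).** *For every adaptive sequence of rules as above:*

*(a) given $\mathcal F_i$, the withdrawal $W_i$ is Poisson with intensity $\mathbb 1\{x\notin E_i\}P_{g_i}$;*

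*(b) $\mathbb E\sum_i\delta_i\le4b$.*

The bound in (b) depends neither on the class nor on the number of ticks.

### 4.2 Exact Replay

Suppose a lottery learner $\mathsf A$ requests rule $g$. The store can answer outside the empty region. We use unlabeled data to decide whether the answer should come from inside that region, and deploy $g$ specially only in that case.

The unlabeled data come from an auxiliary store, also with parameter $b$. It is always ticked with the rule that rejects everyone. Its restocks are carried out by deploying the current rule $g$ and keeping only the features. Its level does not depend on $x$, and when it is empty we use the features from $\mathrm{Collect}(g,1)$ instead.

**Algorithm 1 (Exact Replay).** For each of the $N$ rules $g$ requested by $\mathsf A$, repeat the following until a record is delivered.

1. Let $E$ be the main store's empty region for $g$. Tick the auxiliary store to obtain a Poisson process with intensity $\mathcal D_{\mathcal X}$. Create one token for each of its points in $E$.
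2. Tick the main store with $g$, obtaining $W$.
3. If there is any token or any record in $W$, choose one of these items uniformly. If it is a record, deliver it to $\mathsf A$. If it is a token, deploy $g$ until an individual in $E$ arrives, and deliver the first such record.

**Theorem 3 (Exact Replay).** *For every lottery learner $\mathsf A$, integer $b\ge1$ and distribution $\mathcal D$, the history delivered in the unstopped run has the law of a real run of $\mathsf A$. The regret of Exact Replay is at most*
$$\Big(10+\frac{4n}{b}\Big)\mathcal R_{\mathsf A}(\mathcal D)+8nb .$$

The algorithm runs $\mathsf A$ once and evaluates its rules an expected $\mathrm{poly}(N,b)$ times.

Taking $b=n$ gives $14\,\mathcal R_{\mathsf A}(\mathcal D)+8n^2$ on all distributions simultaneously. Among conversions with constant multiplicative loss, this additive term has optimal order. To see this, apply Theorem 1 with $T\ge n$ and $R$ a small multiple of $n^2$.

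### 4.3 Guess and Cover

When $T$ is small, there may be too few rounds for the special deployments. We then run $\mathsf A$ on only about $s$ examples and guess the labels that are missing. Each guess produces candidate rules, among which we learn by exponential weights. A bonus steers the learner toward regions with missing labels, so that fewer guesses are needed next time.

**Learning among candidates.** Let $U_i$ be the *uncovered set*: the points accepted by no rule that was restocked before tick $i$. Assign to a record $(x,a,y)$ the cost
$$\psi_i(x,a,y)=\begin{cases}c_{\rm fn}+\mathbb 1\{x\in U_i\},&a=0,\\ (c_{\rm fn}+c_{\rm fp})(1-y),&a=1.\end{cases}$$
This is the usual observable form of the loss (Bechavod et al., 2019), with an added penalty for rejecting uncovered points.

The routine $\mathrm{Weights}(\pi,L,\eta)$ runs $L$ ticks, starting from a finitely supported distribution $\pi$ on $\mathcal H$. At tick $i$ it draws $g_i$ from its current distribution $w_i$ and ticks the store. It then performs the Exp4 update $w_{i+1}(h)\propto w_i(h)e^{-\eta\hat f_i(h)}$, where
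$$\hat f_i(h)=\sum_{(x,a,y)\in W_i}\frac{\mathbb 1\{h(x)=a\}\,\psi_i(x,a,y)}{p_i(a\mid x)},\qquad p_i(a\mid x)=\Pr_{g\sim w_i}[g(x)=a].$$

**Generating candidates.** Fix the random seed of $\mathsf A$ and the data of round 0. Extend $\mathsf A$ beyond $N$ steps by repeating its last rule.

A *script* $z$ is a finite set of labeled examples with distinct time stamps in $[0,s]$. We run $\mathsf A$ on it in time order, showing a label only when $\mathsf A$ accepts. Let $g_z^u$ be the rule that $\mathsf A$ holds just before time $u$. Let $Q_z$ be the law of $g_z^u$ for uniform $u\in[0,s]$.

**Algorithm 2 (Guess and Cover).** Given an integer $1\le s\le N/2$, set
$$b=\max\{n,s\},\quad J=\lceil\log_2(N/b)\rceil,\quad L_j=2^jb,\quad q_j=\lceil L_j/s\rceil,\quad \eta_j=8s/L_j .$$
Maintain one store and an initially empty *reference script*. In epoch $j=0,\dots,J$, let $U^j$ be the uncovered set at the start, and do the following.

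1. Call $\mathrm{Collect}(g,q_js)$, where $g$ is the rule of a uniformly random tick of the previous epoch. For $j=0$, use any rule. Split the points independently and uniformly into $q_j$ groups, discard those outside $U^j$, and attach uniform time stamps. Adding one group to the current reference script gives a *completion*.
2. Define $\pi_j$ by this experiment: choose a completion uniformly, label its points in $U^j$ by fair coins to obtain a script $z$, and draw a rule from $Q_z$.
3. Run $\mathrm{Weights}(\pi_j,L_j,\eta_j)$. Whenever tick $i$ restocks, also call $\mathrm{Collect}(g_i,s)$. Add its accepted examples that lie in $U_i$ to the reference script, with uniform time stamps.

If rounds remain, deploy the rule of a uniformly random tick of epoch $J$ until the end.

**Theorem 4 (Guess and Cover).** *For every lottery learner $\mathsf A$, integer $1\le s\le N/2$ and distribution $\mathcal D$, the regret of Guess and Cover is at most*
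$$C\Big(n+s\log 2T+\frac{N(\mathcal R_{\mathsf A}(\mathcal D)+1)}{s}\Big).$$

To see why, suppose that $\kappa$ labels must be guessed. Learning among the resulting candidates for $L$ ticks costs about $\sqrt{\kappa L}$. The bonus reduces $\kappa$ to roughly $s^2/L$. As $L$ doubles, $\kappa$ halves, so each epoch costs about $s$ beyond the regret inherited from $\mathsf A$.

## 5 CONCLUSION

Replacing lotteries by one permissible classifier per cohort turns regret $R$ into $R+n+\sqrt{nR\min\{n,T\}}$ in the worst case, up to logarithmic factors. The restriction costs only a constant factor once $R\ge n^2$, and proper regret is $O(n)$ when $RT\log 2T\le n$. Between these regimes it can exceed $R+n$ by a polynomial factor.

We leave open whether the logarithmic gaps can be closed, and whether the bound of Theorem 4 can be attained efficiently.

## 6 AI USE STATEMENT

The results and text of this paper were produced by an AI system. The proofs have not been formally verified.

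## REFERENCES

Aaronson, S., Ben-David, S., and Kothari, R. (2016). Separations in query complexity using cheat sheets. In *STOC*.

Anonymous (2027). Learning under endogenous selection bias. Submitted to *ICLR 2027*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Banerjee, S., Sinclair, S. R., Tambe, M., Xu, L., and Yu, C. L. (2022). Artificial replay: A meta-algorithm for harnessing historical data in bandits. arXiv:2210.00025.

Bechavod, Y., Ligett, K., Roth, A., Waggoner, B., and Wu, Z. S. (2019). Equal opportunity in online classification with partial feedback. In *NeurIPS*.

Bechavod, Y. and Roth, A. (2023). Individually fair learning with one-sided feedback. In *ICML*.

Chase, Z. and Mehalel, I. (2025). Deterministic apple tasting. In *COLT*.

Chen, H., Cramer, R., Goldwasser, S., de Haan, R., and Vaikuntanathan, V. (2007). Secure computation from random error correcting codes. In *EUROCRYPT*.

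Helmbold, D. P., Littlestone, N., and Long, P. M. (2000). Apple tasting. *Information and Computation*, 161(2):85–139.

Hopkins, M., Kane, D. M., Lovett, S., and Mahajan, G. (2022). Realizable learning is all you need. In *COLT*.

Jiang, H., Jiang, Q., and Pacchiano, A. (2021). Learning the truth from only one side of the story. In *AISTATS*.

Joulani, P., György, A., and Szepesvári, C. (2013). Online learning under delayed feedback. In *ICML*.

Kilbertus, N., Gomez-Rodriguez, M., Schölkopf, B., Muandet, K., and Valera, I. (2020). Fair decisions despite imperfect predictions. In *AISTATS*.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Li, L., Chu, W., Langford, J., and Wang, X. (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. In *WSDM*.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*, 44(2):660–681.

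Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society*, 17(10):2545–2593.

Raman, V., Subedi, U., Raman, A., and Tewari, A. (2024). Apple tasting: Combinatorial dimensions and minimax rates. In *COLT*.

Xu, Y. and Zeevi, A. (2020). Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876.

## A PROOFS

### A.1 Proofs for Section 3

In our constructions the Bayes classifier $h^\star$ belongs to $\mathcal H$. Decisions cannot depend on the current labels, so the regret equals $\mathbb E\Lambda$, where
$$\Lambda=\sum_{i\le N}\big|2\Pr(y=1\mid x_i)-1\big|\cdot\mathbb 1\{\text{the decision on }x_i\text{ differs from }h^\star(x_i)\}.$$
Every term is nonnegative. We use two gadgets.

A *pair storing a bit $z$* consists of two points of equal mass, indexed by 0 and 1. The label is Bernoulli$(1/4)$ at point $z$ and is 0 at the other point. One positive label reveals the bit. Accepting an occurrence of either point adds at least $1/2$ to $\Lambda$.

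A *prize with secret $\theta\in\{0,1\}^k$* consists of $k$ points of mass $1/(4k)$ each. The label at the $r$th point equals $\theta_r$ with probability $(1+\varepsilon)/2$.

**Lemma 2.** *Let $k\le N'\le N$ and $\varepsilon=\frac14\sqrt{k/N'}$. Suppose $\theta$ is uniform and independent of all observable data other than prize labels. For every proper learner, the prize points among the first $N'$ individuals contribute at least $\frac38\cdot\frac{\sqrt{kN'}}{16}$ to $\mathbb E\Lambda$.*

*Proof.* Condition on individual $i$ being the $r$th prize point. Give the learner all prize labels from earlier charged rounds and all other coordinates of $\theta$. The KL divergence between its views under the two values of $\theta_r$ is at most
$$\frac{N'}{4k}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3\varepsilon^2N'}{4k}=\frac3{64}.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The decision therefore differs from $\theta_r$ with probability at least $3/8$. Each such decision costs $\varepsilon$, there are $N'/4$ prize occurrences in expectation, and $\varepsilon N'/4=\sqrt{kN'}/16$. □

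*Proof of Proposition 1.* Set
$$k=m^2,\qquad \varepsilon=\tfrac14\sqrt{k/N_0},\qquad v=\varepsilon N_0/4=m\sqrt{N_0}/16 .$$
Let $M$ be the power of two in $[1/\varepsilon,2/\varepsilon)$. Since $M\le8n\le2^m$, an index in $[M]$ fits in $m$ bits. Note also that $n\ge\sqrt{N_0}\ge m\ge1000$.

*Construction.* The domain has four parts. Each has mass $1/4$, spread uniformly.

- One *toll* point, whose label is 0.
- A prize with secret $\theta\in\{0,1\}^k$.
- An address of $10m$ pairs, storing a sharing of an index $j^\star\in[M]$ in the sense of Lemma 4.
- $M$ vaults of $10k$ pairs each. Vault $j^\star$ stores a sharing of $\theta$. The others store arbitrary strings.

The family $\mathcal P$ consists of all such distributions. A classifier is permissible if it accepts no address point, or if it accepts the toll and all its accepted address points lie in one pair. The Bayes classifier accepts only prize points, so it is permissible.

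*Part (i).* The learner has three stages and changes stage only between rounds.

In the first stage, let $\alpha=\min\{1,k/n\}$. With probability $\alpha$, an individual receives the rule that accepts the toll and a uniformly random address pair. Otherwise the individual is rejected. While more than $m/2$ address bits are unknown, each individual reveals a new bit with probability at least
$$\alpha\cdot\frac1{20}\cdot\frac1{80m}\cdot\frac14 .$$
Thus $j^\star$ can be decoded after an expected $O(k/\alpha+n)$ individuals, counting the rest of the final round. Each costs at most $\alpha+\varepsilon$.

In the second stage, the learner accepts exactly vault $j^\star$. While more than $k/2$ of its bits are unknown, each individual reveals a new one with probability at least $\frac1{20}\cdot\frac1{8M}\cdot\frac14$. Thus $\theta$ can be decoded after an expected $O(Mk+n)$ individuals. Each costs at most $1/(4M)+\varepsilon/4\le\varepsilon$.

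In the third stage, the learner deploys $h^\star$ at no cost. We have $k/\alpha\le k+n$, $n\alpha\le k$ and $\varepsilon M<2$, so the total regret is $O(k+\varepsilon n)$ for every horizon. The assumption $m\sqrt{N_0}\ge n$ gives $\varepsilon n\le k$.

*Part (ii).* Fix a proper learner and count only its first $\min\{n,T\}$ charged rounds. In the *real experiment*, draw $\theta$, $j^\star$, the randomness of both sharings, and the other vaults independently and uniformly. In the *ideal experiment*, replace the address and vault $j^\star$ by independent uniform strings.

Call a vault *opened* once more than $k/2$ occurrences of its points have been accepted. Say that an *alarm* occurs when vault $j^\star$ is opened, or when more than $m/2$ rounds have used a rule that accepts an address point.

The two experiments can be coupled so that their features and rules agree up to and including the first alarm round. To see this, condition on $\theta$, $j^\star$, the other vaults, the features, the learner's seed, and the uniform variables that generate the labels. The learner is then a deterministic procedure that adaptively queries bits of two independent strings. Before the alarm round, it queries at most $m/2$ address bits and at most $k/2$ bits of vault $j^\star$. By Lemma 4, the answers are independent and uniform in both experiments. The rule of the alarm round is chosen before that round's labels are seen.

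In the ideal experiment, order the opened vaults by their opening round, breaking ties by index. Let $\mathcal B$ be the event that either

- $j^\star$ is among the first $\lfloor M/16\rfloor$ opened vaults, or
- some batch contains fewer than $n/8$ toll points.

Here $j^\star$ is independent of the learner's view. With Hoeffding's inequality, this gives $\Pr(\mathcal B)\le1/16+ne^{-n/32}$.

Outside $\mathcal B$, any alarm forces the real value of $\Lambda$ to be at least $v$. An address alarm costs at least $(m/2)(n/8)\ge v$ in tolls. At a vault alarm, at least $M/16$ vaults have been opened, which costs at least
$$\frac M{16}\cdot\frac k4\ge\frac{k}{64\varepsilon}=v .$$
If there is no alarm, the real prize contribution equals the ideal one, which we denote by $\Lambda'$. In all cases,
$$\Lambda\ge\min\{\Lambda',v\}-v\,\mathbb 1_{\mathcal B}.$$

Lemma 2 gives $\mathbb E\Lambda'\ge3v/8$. Moreover, $\Lambda'$ is at most $\varepsilon$ times the number of prize occurrences, which is $\mathrm{Bin}(N_0,1/4)$. The expected positive deviation of a variable from its mean is at most half its standard deviation. Hence $\mathbb E[\Lambda'-v]_+\le\varepsilon\sqrt{N_0}/4=v/\sqrt{N_0}$, and
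$$\mathbb E\Lambda\ge v\Big(\frac38-\frac1{\sqrt{N_0}}-\frac1{16}-ne^{-n/32}\Big)\ge\frac v4 .$$
Some distribution in $\mathcal P$ attains at least this average. □

### A.2 Proofs for Sections 4.1 and 4.2

*Proof of Lemma 1.* For (a), we show by induction that, given $\mathcal F_i$, the stored records and their positions $r$ form a Poisson process with intensity
$$\mathbb 1\{1\le r\le\lambda_i(x,a)\}\;\mu\otimes\text{counting measure}.$$
This holds for the empty store. The withdrawal is the restriction of this process to $\{r=1,\ a=g_i(x)\}$, a set determined by $\mathcal F_i$. It therefore has the stated law and is independent of the remaining records.

Shifting positions gives the same form with the decreased levels. A restock superposes an independent Poisson process with intensity $P_{g_i}$ in each of the next $2b$ positions. All other new information is conditionally independent of the store's contents. This completes the induction.

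For (b), fix $(x,a)$, abbreviate $\lambda_i=\lambda_i(x,a)$, and let $\zeta=1-1/(2b)$. Since $\zeta^{2b}\le1/2$,
$$1-\frac1b+\frac{\zeta^{2b}}b\le\zeta .$$
At a tick with $g_i(x)=a$, it follows that
$$\mathbb E[\zeta^{\lambda_{i+1}}\mid\mathcal F_i]\le\zeta^{[\lambda_i-1]_++1}=\zeta^{\lambda_i}-\frac{\mathbb 1\{\lambda_i=0\}}{2b}.$$
At other ticks the level does not change. Telescoping gives $\mathbb E\sum_i\mathbb 1\{g_i(x)=a,\ \lambda_i=0\}\le2b$. Sum over both actions and integrate over $x$. □

*Proof of Theorem 3.* Consider one repetition with rule $g$, and condition on the history before it, excluding the contents of both stores. Let $\delta=\mathcal D_{\mathcal X}(E)$. By Lemma 1(a), the number of tokens is Poisson$(\delta)$. Independently, $W$ is Poisson with intensity $\mathbb 1\{x\notin E\}P_g$.

Imagine replacing each token by an independent draw from $P_g(\cdot\mid x\in E)$. Together with $W$, these draws form a Poisson process with intensity $P_g$. It is nonempty with probability $1-1/e$, and in that case a uniformly chosen point has law $P_g$. The algorithm generates the replacement only for the token it selects, which gives the same law. Thus the delivered history is exact.

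Each request takes $1/(1-1/e)<1.6$ repetitions in conditional expectation. Summing over repetitions,
$$\mathbb E\sum_i\Delta(g_i)\le1.6\,\mathcal R_{\mathsf A}(\mathcal D).$$
The $N$ delivered records come from distinct individuals, so the unstopped run lasts at least $T$ rounds.

Let $\delta_i'\in\{0,1\}$ indicate that the auxiliary store is empty. Repetition $i$ has three expected costs.

- The two possible restocks cost at most $\frac2b(2b+n)\Delta(g_i)$.
- The call $\mathrm{Collect}(g_i,1)$ costs at most $\delta_i'(1+n)\Delta(g_i)\le\Delta(g_i)+n\delta_i'$.
- A token is selected with probability at most $\delta_i$. If $\delta_i>0$, the resulting deployment lasts an expected $1/(1-(1-\delta_i)^n)\le1+1/(n\delta_i)$ rounds. This contributes at most $\Delta(g_i)+n\delta_i$.

Their sum is at most $(6+2n/b)\Delta(g_i)+n(\delta_i+\delta_i')$. Sum over $i$ and apply Lemma 1(b) to each store. □

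### A.3 Proofs for Section 4.3

For a distribution $Q$ on rules, write $\Delta(Q)=\mathbb E_{h\sim Q}\Delta(h)$ and $G_Q(x)=\mathbb E_{h\sim Q}h(x)$. The next lemma controls both the regret and the uncovered mass that a good comparator accepts.

**Lemma 3.** *Run $\mathrm{Weights}(\pi,L,\eta)$, and let $U'$ be the uncovered set afterward. Let $Q$ be a distribution on rules determined at the start by data outside the store, possibly including hidden labels. With sums over the ticks of this run,*
$$\mathbb E\sum_i\Delta(g_i)+L\,\mathbb E\!\int_{U'}G_Q\,d\mathcal D_{\mathcal X}\le L\,\mathbb E\Delta(Q)+\frac{\mathbb E\,\mathrm{KL}(Q\|\pi)}{\eta}+8\eta L+3\,\mathbb E\sum_i\delta_i .$$

*Proof.* Define
$$F_i(h)=\int\psi_i\,dP_h,\qquad f_i(h)=\int\psi_i\,\mathbb 1\{\lambda_i(x,a)>0\}\,dP_h .$$
Expanding the classification loss gives
$$F_i(h)=\gamma_i+\Delta(h)-\int_{U_i}h\,d\mathcal D_{\mathcal X},$$
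where $\gamma_i$ does not depend on $h$. We have $0\le\psi_i\le2$ and $U'\subseteq U_i$. Also, every point of $U_i$ accepted by $g_i$ lies in $E_i$. Therefore
$$f_i(g_i)\ge\gamma_i+\Delta(g_i)-3\delta_i,\qquad \langle Q,f_i\rangle\le\gamma_i+\Delta(Q)-\int_{U'}G_Q\,d\mathcal D_{\mathcal X}.\tag{1}$$

Condition on the history before $g_i$ is drawn. By Lemma 1(a), averaging the intensity of $W_i$ over $g_i\sim w_i$ gives $p_i(a\mid x)\mathbb 1\{\lambda_i(x,a)>0\}\mu$. Thus $\mathbb E\hat f_i(h)=f_i(h)$ for every $h$ in the support of $\pi$.

Given $g_i$, the intensity has total mass at most one. Applying (6) and averaging over $g_i$ yields
$$\mathbb E\hat f_i(h)^2\le8\int\frac{d\mathcal D_{\mathcal X}(x)}{p_i(h(x)\mid x)}.$$
There are two actions, so averaging over $h\sim w_i$ gives $\mathbb E\langle w_i,\hat f_i^2\rangle\le16$. Take expectations in (7) and substitute (1). □

*Proof of Theorem 4.* The claimed bound is affine in $\mathcal R_{\mathsf A}$. We may therefore condition on the seed of $\mathsf A$ and on round 0, and average at the end. Put $R'=\mathcal R_{\mathsf A}(\mathcal D)+1$, and write $G_z$ for $G_{Q_z}$.

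*Step 1: the true script.* For the analysis, extend the final reference script by an independent Poisson process with intensity $\mathcal D\otimes du$ on the final uncovered set, with $u\in[0,s]$. Call the result $Z$. Let $\mathcal G_j$ contain everything observed before epoch $j$.

We claim that, given $\mathcal G_j$ and $U^{j+1}$, the part of $Z$ in $U^j$ is Poisson with intensity $\mathcal D\otimes du$ restricted to $U^j$. The rules and coins of epoch $j$ do not depend on the examples added to the reference script during that epoch. Given those rules and coins, the additions are independent Poisson processes on disjoint regions whose union is $U^j\setminus U^{j+1}$. The claim now follows by backward induction on $j$ and superposition.

In particular, $Z$ is Poisson with intensity $\mathcal D\otimes du$. Let $Z_{j,1},\dots,Z_{j,q_j}$ be the completions of epoch $j$ with their true labels. Given $\mathcal G_j$, they are independent and each has the conditional law of $Z$. We use the comparator
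$$Q_j=\frac1{q_j}\sum_{r=1}^{q_j}Q_{Z_{j,r}} .$$

*Step 2: the comparator has small regret.* The rule $g_Z^u$ depends only on points before time $u$. The Mecke formula (8) gives
$$s\,\mathbb E\Delta(Q_j)=\mathbb E\sum_{(x,y,u)\in Z}\Delta(g_Z^u)\le\mathcal R_{\mathsf A}(\mathcal D)+\mathbb E[\,|Z|-N]_+\le R'.\tag{2}$$
The first inequality holds because the examples of $Z$, in time order, form an i.i.d. sequence of independent Poisson length. The second uses $N\ge2s$, $\operatorname{Var}|Z|=s$, and the elementary bound $[t-a]_+\le t^2/(4a)$ for $a>0$.

*Step 3: the cost of guessing.* Define
$$\kappa_j=s\,\mathbb E\int_{U^j}G_Z\,d\mathcal D_{\mathcal X}.$$
Let $K_{j,r}$ count the points in $U^j$ that $\mathsf A$ accepts when run on $Z_{j,r}$. Applying (8) conditionally on $\mathcal G_j$ gives $\mathbb EK_{j,r}=\kappa_j$.

If the fair coins match these $K_{j,r}$ labels, the whole run of $\mathsf A$ is unchanged. The component of $\pi_j$ belonging to completion $r$ therefore dominates $2^{-K_{j,r}}Q_{Z_{j,r}}$. By joint convexity of relative entropy,
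$$\mathbb E\,\mathrm{KL}(Q_j\|\pi_j)\le\kappa_j\log2\le\kappa_j .$$

Let $\Gamma_j$ and $\sigma_j$ be the expected sums of $\Delta(g_i)$ and $\delta_i$ over epoch $j$. Lemma 3 and (2) give
$$\Gamma_j+L_j\,\mathbb E\!\int_{U^{j+1}}G_{Q_j}\,d\mathcal D_{\mathcal X}\le\Phi_j,\qquad \Phi_j:=\frac{L_jR'}s+\frac{\kappa_j}{\eta_j}+64s+3\sigma_j.\tag{3}$$

*Step 4: covering the completions covers the true script.* Let $\bar G_j=\mathbb E[G_Z\mid\mathcal G_j]$. By Step 1, $Z$ and $U^{j+1}$ are independent given $\mathcal G_j$, so
$$\kappa_{j+1}=s\,\mathbb E\int_{U^{j+1}}\bar G_j\,d\mathcal D_{\mathcal X}.$$
The set $U^{j+1}$ does depend on the completions, so we compare $\bar G_j$ with $G_{Q_j}$ pointwise.

Given $\mathcal G_j$, the value $G_{Q_j}(x)$ is an average of $q_j$ independent variables in $[0,1]$ with mean $\bar G_j(x)$. Its variance is at most $\bar G_j(x)/q_j$. Use $[t-a]_+\le t^2/(4a)$ with $a=\bar G_j(x)$ and $t=2(\bar G_j(x)-G_{Q_j}(x))$. This yields
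$$\mathbb E\big[\bar G_j(x)-2G_{Q_j}(x)\big]_+\le1/q_j ,$$
where the event $\bar G_j(x)=0$ contributes nothing. Since $\bar G_j\le2G_{Q_j}+[\bar G_j-2G_{Q_j}]_+$, inequality (3) implies
$$\kappa_{j+1}\le\frac{2s\Phi_j}{L_j}+\frac s{q_j}\le\frac{2s\Phi_j+s^2}{L_j}.$$
Dividing by $\eta_{j+1}=4s/L_j$ gives the contraction
$$\frac{\kappa_{j+1}}{\eta_{j+1}}\le\frac{\Phi_j}2+\frac s4 .\tag{4}$$

*Step 5: summation.* Since $\kappa_0\le s$, we have $\kappa_0/\eta_0\le b/8$. Also $\sum_jL_j\le4N$, and Lemma 1(b) gives $\sum_j\sigma_j\le4b$. Sum the definition of $\Phi_j$, apply (4), and rearrange:
$$\sum_j\Gamma_j\le\sum_j\Phi_j\le\frac{8NR'}s+130s(J+1)+25b .\tag{5}$$

It remains to account for the actual deployments.

- At tick $i$, the two Collect calls cost at most $\frac1b(2b+s+2n)\Delta(g_i)\le5\Delta(g_i)$ in expectation.
- The completions of epoch $j$ use at most $q_js+n\le3L_j$ individuals in expectation. They cost at most $3b$ for $j=0$ and $6\Gamma_{j-1}$ otherwise.
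- The final deployment costs at most $N\Gamma_J/L_J\le\Gamma_J$.

The regret is thus at most $11\sum_j\Gamma_j+3b$. The theorem follows from (5), $b\le n+s$ and $J\le\lceil\log_2T\rceil$. □

### A.4 Proofs of the main theorems

*Proof of Theorem 1.* Theorem 3 with $b=\lceil\sqrt R\,\rceil$ gives regret at most $10R+20n\sqrt R$.

Next take $s=\lceil\sqrt{NR/\log 2T}\,\rceil$. If $s\le N/2$, Theorem 4 gives $O(n+\sqrt{NR\log 2T})$. Otherwise the trivial bound $N<2s$ gives the same. Choosing the better algorithm proves the upper bound.

Example 1 gives the lower bound $c(R+n)$. Now let $R\ge C\log^2(2n)$ and $m=\lfloor\sqrt{R/C_0}\rfloor$. For large enough $C$, we have $m\ge\max\{1000,\log_2(8n)\}$ and $m=\Theta(\sqrt R)$. If $m^2>N_0$ or $m\sqrt{N_0}<n$, then $\sqrt{RN_0}=O(R+n)$, and Example 1 suffices. Otherwise Proposition 1 gives $\mathcal V(n,T,R)=\Omega(\sqrt{RN_0})$. □

*Proof of Theorem 2.* For the upper bound, let $s=\lceil(R^2N)^{1/3}\rceil\le N$. Fix the seed of the full-feedback learner. Gather $s$ feature vectors using any rule, at cost at most $s+n$.

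Define $\pi$ by labeling these vectors with fair coins, running the learner, and choosing one of its first $s$ rules uniformly. Define $Q$ in the same way with the true labels. Then $\mathrm{KL}(Q\|\pi)\le s$ and $\mathbb E\Delta(Q)\le R/s$.

Run $\mathrm{Weights}(\pi,N,\sqrt{s/N})$ with $b=n$. In any remaining rounds, deploy the rule of a uniformly random tick. By Lemmas 1 and 3,
$$\Gamma:=\mathbb E\sum_i\Delta(g_i)\le\frac{NR}s+9\sqrt{sN}+12n .$$
Restocks cost at most $3\Gamma$, and the final deployment costs at most $\Gamma$. The total is $O(n+R^{1/3}N^{2/3})$.

For the lower bound, use the costs and initial classifier of Section 3. Let $k=\lfloor(R^2N)^{1/3}\rfloor$ and $\varepsilon=\frac14\sqrt{k/N}$. Take a prize with secret $\theta\in\{0,1\}^k$, together with $k$ equally likely pairs of total mass $3/4$ that store the bits of $\theta$. Permissible rules accept arbitrary subsets of the prize and nothing else.

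A full-feedback learner discovers each bit after an expected $32k/3$ examples. Until then, that bit costs at most $\varepsilon/(4k)$ per example. Its regret is therefore at most $8\varepsilon k/3\le R$.

A proper learner never sees a label from the pairs. Lemma 2 shows that its worst-case regret is $\Omega(\sqrt{kN})=\Omega(R^{1/3}N^{2/3})$. Example 1 supplies the term $\Omega(n)$. □

## B BACKGROUND TECHNICAL LEMMAS

We use the restriction, marking and superposition properties of Poisson processes, and two further standard facts about them (Last and Penrose, 2017). First, if $W$ is Poisson with intensity $\rho$ of total mass at most one and $\phi\ge0$, then $\mathbb E\sum_{w\in W}\phi(w)=\int\phi\,d\rho$ and
$$\mathbb E\Big(\sum_{w\in W}\phi(w)\Big)^2=\int\phi^2d\rho+\Big(\int\phi\,d\rho\Big)^2\le2\int\phi^2d\rho.\tag{6}$$

We combine this with the usual bound for exponential weights. For nonnegative losses, prior $\pi$, any $\eta>0$ and any distribution $Q$,
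$$\sum_i\langle w_i,\hat f_i\rangle\le\sum_i\langle Q,\hat f_i\rangle+\frac{\mathrm{KL}(Q\|\pi)}\eta+\frac\eta2\sum_i\langle w_i,\hat f_i^2\rangle.\tag{7}$$
This follows from $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and the Gibbs variational formula.

The second Poisson fact is the Mecke formula. For a Poisson process $Z$ with finite intensity $\rho$ and measurable $\phi\ge0$,
$$\mathbb E\sum_{w\in Z}\phi(w,Z\setminus\{w\})=\int\mathbb E\,\phi(w,Z)\,d\rho(w).\tag{8}$$

Finally, we need a standard form of secret sharing from random linear codes (Chen et al., 2007). We include a proof with our constants.

**Lemma 4 (Sharing).** *For every $k\ge1$, there is a randomized encoding of $k$-bit secrets into $10k$ bits such that:*

*(i) for every secret, any set of at most $k/2$ encoded bits is uniformly distributed;*

*(ii) the secret can be recovered after any set of at most $k/2$ bits is erased.*

*Proof.* Encode $\theta$ as $A(\theta,\omega)$, where $\omega$ is uniform in $\mathbb F_2^{4k}$ and $A$ is a fixed $10k\times5k$ binary matrix. We show that a uniformly random $A$ works with positive probability. By the binary entropy bound, there are at most $2^{2.87k}$ subsets of $[10k]$ of size at most $k/2$.

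Property (i) can fail only if some nonempty set of at most $k/2$ rows sums to zero in the last $4k$ columns. This has probability at most $2^{-1.13k}$.

Property (ii) can fail only if $Aw$ has weight at most $k/2$ for some nonzero $w$. This has probability at most $2^{5k+2.87k-10k}=2^{-2.13k}$.

The two probabilities sum to less than one. □
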